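# Equivalence Testing with Subcube Conditioning: Near-Optimal Query Complexity at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subcube conditioning oracle completes a partially specified vector with a draw from the conditional distribution. The query complexity of testing whether two such oracles describe the same distribution has remained open. On $\{0,1\}^n$, the best published bounds are $\tilde O(n/\varepsilon^2)$ and $\Omega(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$. We close this gap in both parameters. For arbitrary distributions on $[q]^n$ with $2\le q\le n$, the complexity is
$$\tilde\Theta\big((nq)^{3/4}/\varepsilon+\sqrt{nq}/\varepsilon^2\big).$$
The first term disappears when one of the distributions has conditional marginals bounded below by a constant. Our tester masks a sample, compares the two oracles' imputations, and selects the masks by an acceptance–rejection rule that adapts to unknown correlations.

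## 1 Introduction

Deciding whether two generative models define the same distribution is a basic task in validating samplers and learned models. From independent samples alone, its cost is exponential in the dimension. Many models, however, can also fill in the missing coordinates of a partial observation. Subcube conditioning (Canonne et al., 2015; Bhattacharyya and Chakraborty, 2018) formalizes this access.

In this model, uniformity on $\{0,1\}^n$ can be tested with $\tilde\Theta(\sqrt n/\varepsilon^2)$ queries (Canonne et al., 2021). Equivalence testing, where both distributions are unknown, is less well understood. Bhattacharyya and Chakraborty (2018) gave a polynomial bound, and Adar et al. (2024) obtained $\tilde O(n/\varepsilon^2)$. The best lower bound, $\Omega(n^{3/4}/\varepsilon+\sqrt n/\varepsilon^2)$, comes from product distributions (Canonne et al., 2017). Adar et al. (2025) record this gap.

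The obstacle is dependence. Suppose we reveal the coordinates of a sample in random order and compare the two vectors of conditional marginals along the way. The whole discrepancy may appear in a few steps, at which the hidden coordinates are strongly correlated and the comparison is noisy. These steps depend on the sample. A sublinear tester must find them without inspecting every step.

**Contributions.**

We give a polynomial-time tester with $\tilde O((nq)^{3/4}/\varepsilon+\sqrt{nq}/\varepsilon^2)$ queries and no assumption on the distributions (Theorem 1). A lower bound for product distributions matches it up to logarithmic factors, simultaneously in $n$, $q\le n$ and $\varepsilon$ (Theorem 2). Arbitrary dependence therefore costs only logarithmic factors.

We also show that the exponent $3/4$ is caused by rare symbols alone. If one distribution is, for instance, an Ising model of bounded width at any fixed temperature, then $\tilde O(\sqrt n/\varepsilon^2)$ queries suffice.

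## 2 Background

**Notation.** Let $2\le q\le n$, $d=nq$ and $\varepsilon\in(0,1)$. A *symbol* is a pair $o=(i,c)\in[n]\times[q]$, and $e(x)\in\{0,1\}^d$ indicates the symbols of $x$. For weights $u\in(0,1]^d$, put
$$J_u=\operatorname{diag}\big(\sqrt{u_o/n}\big),\qquad \xi_u(x,y)=J_u\big(e(x)-e(y)\big).$$
Norms of vectors, matrices and tensors are Euclidean (Frobenius). Thus $\|\xi_u\|^2\le2$.

Let $L=2\lceil C_0\log(d/\varepsilon)\rceil$ for a large constant $C_0$, and set
$$k=\lceil\sqrt{n/q}\,\rceil,\quad K=2Lk,\quad N=Ln,\quad M=\big\lceil L^6(\varepsilon^{-2}+d^{1/4}\varepsilon^{-1})\big\rceil,\quad S=L^{14}\sqrt d\,M.$$
Note that $kq\le2\sqrt d$ and $n/k\le\sqrt d$. A *level* is a power of two between $1$ and $\bar s$, the first power of two above $S$.

The constants $c,C$ and those hidden in $\lesssim$ are absolute and do not depend on $C_0$. A quantity is *negligible* if it is $e^{-\Omega(L)}$, and an event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $C_0$ is large, this survives union bounds over any fixed polynomial in $d$, $1/\varepsilon$ and $L$.

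**Subcube equivalence testing.** A *restriction* $\rho$ fixes some coordinates and leaves the others free. The oracle for $\pi$ answers $\rho$ with a sample from the conditional law $\pi_\rho$. If $\pi(\rho)=0$, it returns a uniform point of the subcube. For $q>2$, this is the model of Chen and Marcussen (2024).

**Definition 2.1.** An $\varepsilon$-*tester* queries oracles for unknown $\pi,\mu$ on $[q]^n$. With probability at least $2/3$, it accepts if $\pi=\mu$ and rejects if $d_{TV}(\pi,\mu)\ge\varepsilon$.

We call $\mu$ $\beta$-*bounded* if it has full support and $\mu(x_i\mid x_{-i})\ge\beta$ for all $x$ and $i$.

**Relationship to earlier techniques.** Canonne et al. (2021) introduced mean testing after a random restriction, for a uniform reference. Our local comparison combines an inner-product statistic (Chen and Qin, 2010) with flattening weights (Diakonikolas and Kane, 2016). The doubling of sample sizes follows Levin's work investment strategy (see Goldreich, 2017).

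Our cost bound is a weighted form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), which also yields the $\sqrt n$ scale in parallel sampling (Anari et al., 2025). Lemma 2 is akin to the trimming arguments of robust statistics (Steinhardt et al., 2018). The new ingredient is a way to visit restrictions at a rate proportional to their correlation, using only conditional samples.

## 3 Methodology

### 3.1 Masking a sample from the mixture

Let $\lambda=(\pi+\mu)/2$. For $\lambda(\rho)>0$, write $\lambda_\rho=w\pi_\rho+(1-w)\mu_\rho$, where $w=\pi(\rho)/(2\lambda(\rho))$. Call $\rho$ *balanced* if $w\in[1/4,3/4]$.

The tester does not know $w$. A *draw at $\rho$* queries one of the two oracles, chosen by a fair coin. Its law dominates $\lambda_\rho/2$. In the analysis, we may therefore label each draw *genuine* with probability $1/2$, so that genuine draws have law $\lambda_\rho$.

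Let $a$ and $\Sigma$ be the mean and covariance of $e(X)$ under $\lambda_\rho$. For balanced $\rho$, let $\delta=\mathbb E_{\pi_\rho}e(X)-\mathbb E_{\mu_\rho}e(X)$. At level $s$, define $u^s_o=1/(1+sa_o)$ and
$$\chi_\rho(s)=\frac1n\sum_o\frac{\delta_o^2}{a_o+1/s},\qquad F_\rho(s)=\|J_{u^s}\Sigma J_{u^s}\|,\qquad R_\rho(s)=F_\rho(s)+\frac1{sk}.$$
Here $\chi$ measures the discrepancy and $F$ the noise.

A *path* consists of $X\sim\lambda$ and i.i.d. uniform indices $i_1,i_2,\dots\in[n]$. Let $\rho_t$ fix $X$ on $i_1,\dots,i_t$. Let $s_t$ be the smallest level with $\chi_{\rho_t}(s)\ge R_{\rho_t}(s)$, or $\bar s$ if there is none, and put $R_t=R_{\rho_t}(s_t)$. Let $\sigma$ be the first $t$ such that $\rho_t$ is unbalanced, or $\sum_{t'<t}R_{t'}\ge1$, or $t=N$. Set
$$\Gamma=\mathbb E\sum_{t<\sigma}R_t .$$

**Proposition 1.** If $d_{TV}(\pi,\mu)\ge\varepsilon$, then $\Gamma\gtrsim\min\{\varepsilon^2,\varepsilon d^{-1/4}\}$. If $\mu$ is also $\beta$-bounded, then $\Gamma\gtrsim\beta\varepsilon^2$.

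The proof is in Appendix A.2. It will therefore suffice to examine $\rho_t$ at level $s_t$ with probability about $R_t$.

### 3.2 Comparing imputations at one restriction

> **Algorithm 1: Compare$(\rho,s)$**
>
> 1. Average $e(\cdot)$ over $Ls$ draws at $\rho$ to obtain $\hat a$. Set $\hat u_o=1/(1+s\hat a_o)$.
> 2. Repeat $L$ times: form independent empirical estimates $\hat\delta,\hat\delta'$ of $\delta$, each from $Ls$ queries to each oracle, and record $\langle J_{\hat u}\hat\delta,J_{\hat u}\hat\delta'\rangle$.
> 3. Reject if more than $3L/4$ records are positive.

**Proposition 2.** For balanced $\rho$, the following hold w.o.p.

- (a) $u^s/5\le\hat u\le5u^s$.
- (b) If $\pi=\mu$, Compare does not reject.
- (c) If $\chi_\rho(s)\ge R_\rho(s)$, Compare rejects.

The proof is in Appendix A.3. Because the test uses signs only, it does not need to know the noise level.

### 3.3 Probing for correlation

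To locate correlation, we follow two completions of a restriction and check whether their imputations drift apart.

> **Algorithm 2: Probe$(\rho,x,I,u)$**, for a completion $x$ of $\rho$ and an index sequence $I$
>
> Repeat $L$ times:
> 1. Draw a *companion* $Y$ at $\rho$.
> 2. For $b=K,2K,\dots,LK$:
>    - Extend $\rho$ on the first $b$ indices of $I$, once with the values of $x$ and once with those of $Y$.
>    - Draw $X',X''$ at the first extension and $Y',Y''$ at the second.
>    - Record $\langle\xi_u(X',Y'),\xi_u(X'',Y'')\rangle$.
>
> Return the maximum of $0$ and all records.

A probe uses $O(L^2)$ queries. In the next two statements, $x=X\sim\lambda_\rho$ and $I$ is i.i.d. uniform.

Fix a genuine companion $Y$. A vector is *known at step $b$* if it is a function of the first $b$ indices, the values of $X$ and $Y$ on them, and independent randomness.

**Proposition 3.** Let $v$ be a unit vector known at step $2K$, and let $Z=\langle v,\xi_u(X,Y)\rangle^2$. Then w.o.p. either $Z<1/k$ or the probe returns at least $Z/4$.

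Let $\Phi_s(\rho)=\frac1n\sum_o\log(1+sa_o)$. Let $\Psi_s(\rho)$ be its expected decrease over the next $LK+k$ steps of a path through $\rho$.

**Proposition 4.** If $\pi=\mu$ and $u\le5u^s$, then
$$F_\rho(s)\lesssim\frac{1/k+\Psi_s(\rho)}s,\qquad \mathbb E[\mathrm{Probe}]\lesssim L^2\,\frac{1/k+\Psi_s(\rho)}s .$$

The proofs are in Appendices A.4 and A.5. Proposition 3 holds path by path, so it applies even when the correlation comes from a rare subpopulation.

### 3.4 Acceptance–rejection over restrictions

> **Algorithm 3: Equivalence tester**
>
> Reject as soon as a call to Compare rejects or more than $S$ queries are needed. Otherwise, accept after $M$ independent repetitions of the following.
>
> 1. Generate a path, and write $I_t=(i_{t+1},i_{t+2},\dots)$.
> 2. Split $\{0,\dots,N-1\}$ into consecutive windows of length $K$. For the window starting at $t_0$, set $T=1/k+\mathrm{Probe}(\rho_{t_0},X,I_{t_0},\mathbf 1)$.
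> 3. For each $t<N$, draw $U_t$ uniformly from $(0,1)$. If $U_t\le T$, where $T$ belongs to the window of $t$, do the following for $s=1,2,4,\dots$
>    - Run Compare$(\rho_t,s)$, keep its weights $\hat u$, and set $h=L^5s$.
>    - Let $V_1=\mathrm{Probe}(\rho_t,X,I_t,\hat u)$.
>    - Let $V_2$ be the average of $h$ probes at $\rho_t$ with weights $\hat u$, each with a fresh draw $x$ and fresh indices.
>    - Let $V_3$ be the largest of $L$ independent copies of $\big(h^{-2}\sum_{i,j\le h}\langle\xi_i,\xi_j'\rangle^2\big)^{1/2}$. Each $\xi_i$ and $\xi'_j$ is $\xi_{\hat u}$ of a fresh pair of draws at $\rho_t$.
>    - Continue to level $2s$ if and only if $U_t\le T/s+V_1+V_2+V_3$.

The term $V_1$ responds to a strongly correlated subpopulation that contains $X$. The term $V_2$ responds to one that is large enough to be sampled. The term $V_3$ measures the remaining, diffuse correlation.

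**Proposition 5.** Run one repetition through level $\bar s$, ignoring rejections and the query cap. The probability that some $t<\sigma$ reaches level $s_t$ is at least $c\Gamma/L^5$, up to a negligible term.

**Theorem 1.** Algorithm 3 is an $\varepsilon$-tester. It runs in polynomial time and uses
$$O\Big(\big(d^{3/4}/\varepsilon+\sqrt d/\varepsilon^2\big)\log^{20}(d/\varepsilon)\Big)$$
queries. If $\mu$ is promised to be $\beta$-bounded, then $\tilde O(\sqrt d/(\beta\varepsilon^2))$ queries suffice.

The proofs are in Appendices A.6 and A.7. In the second statement, $\mu$ is still unknown and $\pi$ is arbitrary.

## 4 Optimality

**Theorem 2.** There is a constant $\varepsilon_0>0$ such that, for $2\le q\le n$ and $\varepsilon\le\varepsilon_0$, every $\varepsilon$-tester needs $\Omega(d^{3/4}/\varepsilon+\sqrt d/\varepsilon^2)$ queries, even for product distributions.

The case $q=2$ is due to Canonne et al. (2017). The second term for general $q$ is due to Bhattacharyya et al. (2021). Appendix A.8 extends the first term to general $q$, using the heavy–light construction of Batu et al. (2000) in the form developed by Diakonikolas and Kane (2016).

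## 5 Conclusion and future works

We determined the query complexity of subcube equivalence testing up to logarithmic factors, for all $q\le n$. Product distributions are the hardest instances throughout this range. We have not optimized the logarithmic factors, and we do not determine the complexity for $q>n$. Unequal query budgets for the two oracles, and oracles that are only approximately consistent, are natural next questions.

# Supplementary Materials

## A Proofs

### A.1 Three lemmas

Let $\xi=J_uD$, where $D=e(X)-e(Y)$ or $D=e(X)$. Let $\xi^{(i)}$ be the part of $\xi$ on the symbols of coordinate $i$. A block of $m$ fresh indices reveals the vector $\hat\xi=\frac nm\sum_{l\le m}\xi^{(i_l)}$.

**Lemma 1.** Given $\xi$, the vector $\hat\xi$ has mean $\xi$ and
$$\operatorname{Cov}\hat\xi\preceq\tfrac2m\operatorname{diag}(u_oD_o^2)\preceq\tfrac2m\mathrm{Id}.$$
For $\|v\|\le1$, a block of $Lm$ fresh indices gives an estimate of $\langle v,\xi\rangle$ with error at most $1/(10\sqrt m)$, w.o.p. for every value of $\xi$.

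*Proof.* The covariance is at most $\frac nm\sum_i\xi^{(i)}\xi^{(i)\top}$, and each $\xi^{(i)}$ has at most two nonzero entries. By Chebyshev's inequality, a block of length $1000m$ attains the stated error with probability at least $0.8$. Take the median over such blocks. ∎

For a finitely supported random $\xi$ with $\|\xi\|^2\le2$, let $\xi'$ be an independent copy. Write $\kappa=\langle\xi,\xi'\rangle$ and $Q_G=\mathbb E[\xi\xi^\top\mathbf 1_G]$, so that $\|Q_G\|^2=\mathbb E[\kappa^2;\ \xi,\xi'\in G]$.

**Lemma 2.** For even $j$ and $y>0$, there is a symmetric $j$-tensor $H$ of norm one whose *active set* $A=\{|\langle H,\xi^{\otimes j}\rangle|\ge y^{j/2}\}$ satisfies
$$\mathbb E[\kappa^j;\ \xi,\xi'\notin A]\le4y^j.$$
The set $A$ is empty if $y>2$. For $j=L$, the event $\{|\kappa|>2y,\ \xi,\xi'\notin A\}$ has negligible probability, and every $G$ disjoint from $A$ satisfies
$$\|Q_G\|\le2y\,P(G)+\text{negligible}.\tag{1}$$

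*Proof.* Put $H_\phi=\mathbb E[\phi(\xi)\xi^{\otimes j}]$, and minimize $\frac12\|H_\phi\|^2+2y^j\,\mathbb E[1-\phi]$ over $0\le\phi\le1$. Comparison with $\phi=0$ gives $\|H_\phi\|^2\le4y^j$.

Wherever $\phi<1$, optimality gives $\langle H_\phi,\xi^{\otimes j}\rangle\ge2y^j$. Such points are active for $H=H_\phi/\|H_\phi\|$. If $H_\phi=0$, then $\phi\equiv1$ and any $H$ works.

Since $j$ is even, the expectation in the lemma is at most $\mathbb E[\phi(\xi)\phi(\xi')\kappa^j]=\|H_\phi\|^2$. The remaining claims follow from Markov's inequality and $\|\xi\|^2\le2$. ∎

**Lemma 3.** Let $H$ be a symmetric $j$-tensor of norm one. From $jm$ fresh indices and independent randomness, one can construct a unit vector $v$ such that
$$|\langle H,\xi^{\otimes j}\rangle|\ge(512j/m)^{j/2}\quad\Longrightarrow\quad P\big(\langle v,\xi\rangle^2\ge1/m\ \big|\ \xi\big)\ge\frac1{5j}.$$
Replacing $\xi$ by $-\xi$ changes at most the sign of $v$.

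*Proof.* Choose $i\in[j]$ uniformly. Contract $H$ with independent block estimates $\hat\xi_1,\dots,\hat\xi_{i-1}$. View the result as a matrix $B$ that acts by one further contraction. Let $v$ be the normalization of $B^\top g$ for a standard Gaussian $g$, or a fixed unit vector if $B^\top g=0$.

Put $y=512j/m$, and write $H[\xi^l]$ for the $l$-fold contraction with $\xi$. With probability $1/j$, the index $i$ is the first positive one with $\|H[\xi^i]\|^2\ge y^i$. Assume this.

Expand in the independent centered errors $\hat\xi_l-\xi$. The terms are orthogonal, so Lemma 1 gives
$$\mathbb E\|B\|^2\le\sum_{l\ge0}\tbinom{i-1}l(2/m)^ly^{i-1-l}\le2y^{i-1},$$
$$\mathbb E\big\|B\xi-H[\xi^i]\big\|^2\le\sum_{l\ge1}\tbinom{i-1}l(2/m)^ly^{i-l}\le0.004\,y^i .$$
With probability at least $0.7$, we thus have $\|B\|^2\le8y^{i-1}$ and $\|B\xi\|^2\ge y^i/4$.

Given $B$, with probability at least $0.36$ we have $\langle g,B\xi\rangle^2\ge\|B\xi\|^2/4$ and $\|B^\top g\|^2\le4\|B\|^2$. Together these imply $\langle v,\xi\rangle^2\ge y/512\ge1/m$. ∎

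### A.2 Proof of Proposition 1

Since $u^{2s}\le u^s\le2u^{2s}$, we have $\chi(2s)\le2\chi(s)$ and $R(s)\le2R(2s)$. If $s_t>1$, minimality gives $\chi_{\rho_t}(s_t)\le4R_t$. If $s_t=1$, then $\Sigma\succeq w(1-w)\delta\delta^\top$ gives $\chi(1)\le6F(1)$. So $\chi_{\rho_t}(s_t)\le6R_t$ for all $t<\sigma$.

The weights $w_t$ of $\rho_t$ form a martingale. The next revealed symbol is $o$ with probability $a_o/n$, and it changes $w$ by $\zeta_o=w(1-w)\delta_o/a_o$.

Call $o$ heavy if $a_o\ge1/s_t$, and light otherwise. By Cauchy–Schwarz and $1/s_t\le kR_t$,
$$\sum_{\rm heavy}\frac{a_o}n\zeta_o^2\lesssim R_t,\qquad\sum_{\rm light}\frac{a_o}n|\zeta_o|\le\sqrt{2q\,\chi_{\rho_t}(s_t)/s_t}\lesssim\sqrt{qk}\,R_t .$$
Split each increment into its heavy and light parts, and center both. Bounding the first martingale in $L^2$ and the second in $L^1$ gives
$$\mathbb E|w_\sigma-\tfrac12|\lesssim\sqrt\Gamma+d^{1/4}\Gamma.\tag{2}$$

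All coordinates are revealed by time $N$ w.o.p., so $\mathbb E|w_N-\frac12|$ equals $d_{TV}(\pi,\mu)/2$ up to a negligible term. Also $P(\sigma<N)\le4\,\mathbb E|w_\sigma-\frac12|+\Gamma$. Hence $\varepsilon\lesssim\sqrt\Gamma+d^{1/4}\Gamma$, which is the first claim.

If $\mu$ is $\beta$-bounded, then $a_o\ge\beta/4$ on free coordinates, while $\delta_o=0$ on fixed ones. The whole increment then has variance $\lesssim R_t/\beta$, so $\sqrt{\Gamma/\beta}$ replaces the right side of (2). ∎

### A.3 Proof of Proposition 2

By balance, $\mathbb E\hat a_o\in[2a_o/3,2a_o]$. Chernoff's bound puts $1+s\hat a_o$ within a factor $2$ of its mean w.o.p., which proves (a).

If $\pi=\mu$, the records are independent and symmetric given $\hat u$. Hoeffding's inequality proves (b).

For (c), condition on (a). A record has mean $z=\|J_{\hat u}\delta\|^2\ge R_\rho(s)/(5s)$. The covariances of $e(X)$ under $\pi_\rho$ and $\mu_\rho$ sum to at most $4\Sigma$. So the covariance $\Lambda$ of $J_{\hat u}\hat\delta$ satisfies
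$$\|\Lambda\|\le20F_\rho(s)/(Ls)\le100z/L.$$
The variance of a record is at most $2z\|\Lambda\|+\|\Lambda\|^2\le z^2/10$. Each record is therefore positive with probability at least $0.9$, and Hoeffding's inequality applies. ∎

### A.4 Proof of Proposition 3

Put $\xi=\xi_u(X,Y)$ and $\eta=1/(10\sqrt k)$. Consider the filtration generated by the revealed data, the independent randomness, and the past records for this companion. The posterior of $(X,Y)$ is the product of the conditional laws of $\lambda$ at the two extensions. So with probability $1/16$, a record is a sample of $\kappa$ under the posterior of $\xi$.

In the analysis we maintain a list of directions, starting with $v$. When a direction enters the list, we estimate its inner product with $\xi$ to accuracy $\eta$, using Lemma 1 and the next $Lk$ steps. At time $\ell K$, for $3\le\ell\le L$, let $\theta$ be the largest absolute estimate so far and set $r=(\theta-\eta)_+^2$. The sequence $r$ is adapted and nondecreasing.

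W.o.p. all estimates are accurate. By Markov's inequality, w.o.p. their posterior probability of being accurate is also at least $3/4$ at each time $\ell K$. On these events, if $Z\ge1/k$, then $0.64Z\le r\le2$ throughout, and the following adapted condition holds at every such time:

> $r\ge0.64/k$, and some half-space at distance $\sqrt r$ from the origin has posterior mass at least $3/4$.

At a time when this condition holds, apply Lemma 2 to the posterior, with $j=2$ and $y=2^{13}r$. There are two cases.

*The active set has mass below $1/4$.* Let $G$ be the inactive part of the half-space, so $P(G)\ge1/2$. By Cauchy–Schwarz,
$$rP(G)^2\le\big\|\mathbb E[\xi\mathbf 1_G]\big\|^2=\mathbb E[\kappa;\ \xi,\xi'\in G]\le\tfrac r2P(G)^2+2y\sqrt{P(\kappa\ge r/2)} .$$
Hence the current record is at least $r/2$ with probability at least $c$.

*The active set has mass at least $1/4$.* Then $y\le2$, so $m=\lfloor1/(4r)\rfloor$ lies in $[1/(8r),k]$, and $y\ge1024/m$. Add the direction given by Lemma 3 to the list. It is constructed and estimated within $2k+Lk\le K$ steps. With probability at least $c$, its absolute estimate is at least $2\sqrt r-\eta$. Since $\eta\le\sqrt r/8$, the value $r$ then at least triples.

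So each stage has conditional probability at least $c$ of producing a record of at least $r/2$ or of tripling $r$. By Azuma's inequality, w.o.p. this happens $\Omega(L)$ times. Tripling can happen at most $\log_3(4k)$ times. Some record is therefore at least $r/2\ge Z/4$. ∎

### A.5 Proof of Proposition 4

All draws now have law $\lambda_\rho$. Write $\Psi=\Psi_s(\rho)$, and let $\mathbb E_b$ condition on the first $b$ steps of $X$ and one companion $Y$. Let $a^b$ and $\tilde a^b$ be their conditional marginals, and put $r_o=(a_o^b-a_o)/(a_o+1/s)$.

We have $\mathbb Er_o=0$ and $r-\log(1+r)\ge\min(r^2,|r|)/4$. So $\Phi_s$ is a supermartingale, and for $b\le LK+k$,
$$\frac1n\sum_o\mathbb E\min(r_o^2,|r_o|)\le4\Psi.\tag{3}$$
The same holds for $Y$. Moreover,
$$u_o^s(a^b_o-a_o)^2=\frac{|r_o|\,|a^b_o-a_o|}s\le\frac{2\min(r_o^2,|r_o|)}s.$$
With $\xi=\xi_u(X,Y)$, it follows that
$$\mathbb E\|\mathbb E_b\xi\|^2\lesssim\Psi/s.\tag{4}$$

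Now fix $b\le LK$. Call $o$ *inflated* if $\max(a_o^b,\tilde a_o^b)>2(a_o+1/s)$. Let $\xi^\circ$ be $\xi$ with its inflated entries set to zero. Let $Q=\mathbb E_b[\xi^\circ\xi^{\circ\top}]$, and put $B=Q/\|Q\|$ if $Q\ne0$. Let $\hat\xi^\circ$ be the estimate of $\xi^\circ$ from the next $k$ steps. Then
$$\|Q\|=\mathbb E_b\langle B\hat\xi^\circ,\xi^\circ\rangle=\mathbb E_b\langle B\hat\xi^\circ,\mathbb E_{b+k}\xi^\circ\rangle\le\tfrac12\mathbb E_b\|B\hat\xi^\circ\|^2+\tfrac12\mathbb E_b\|\mathbb E_{b+k}\xi\|^2 .$$
On symbols that are not inflated, $u_o\mathbb E_bD_o^2\le20/s$. Since $B^2\preceq B$ and $\operatorname{tr}B^2=1$, Lemma 1 gives $\mathbb E_b\|B\hat\xi^\circ\|^2\le\|Q\|+40/(sk)$. With (4), we obtain
$$\mathbb E\|Q\|\lesssim(1/k+\Psi)/s .$$

For $b=0$ and $u=u^s$, no symbol is inflated and $\|Q\|=2F_\rho(s)$. This proves the first claim.

For a record at step $b$, the symbols that are not inflated contribute at most $\|Q\|$ in conditional absolute mean. The inflated ones contribute at most $\frac2n\sum_{\rm inflated}u_o\max(a^b_o,\tilde a^b_o)$. If $a^b_o>2(a_o+1/s)$, then $r_o>1$ and $u^s_oa^b_o\le2r_o/s$. By (3), this second contribution has mean $\lesssim\Psi/s$. Summing over the $L^2$ records proves the second claim. ∎

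### A.6 Proof of Proposition 5

Generate the samples for all times and levels in advance, independently of the variables $U_t$. In each window, let $Y$ be the first genuine companion of the probe that defines $T$. In the negligible event that there is none, adjoin a fictitious one.

Let $\mathcal F_t$ contain the indices up to time $t$, the revealed values of $X$ and of these companions, and the auxiliary variables introduced below for earlier times. Given $\mathcal F_t$, the point $X$ and the current companion $Y$ are independent. Their laws are $\lambda_{\rho_t}$ and $\lambda_{\rho'}$, where $\rho'$ is the companion's current restriction.

For $t<\sigma$, put $p_t=c_1R_t/L^3$, with $c_1$ a small constant.

**Claim.** There are $\mathcal F_t$-measurable $m_t\in\mathbb N$ and $\theta_t\le1/m_t$, and events $E_t'\subseteq E_t$ independent of the variables $U$, such that:

1. $E_t$ is determined by time $t+2Lm_t$.
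2. $\theta_tP(E_t\mid\mathcal F_t)=p_t$ and $P(E_t'\mid\mathcal F_t)\ge P(E_t\mid\mathcal F_t)/4$.
3. W.o.p., if $E_t'$ holds and $U_t\le\theta_t$, then time $t$ reaches level $s_t$.

**Setup.** Condition on $\mathcal F_t$, and write $F=F_{\rho_t}(s_t)$ and $u=u^{s_t}$. If $F\le1/(s_tk)$, take both events to be certain, $m_t=1$ and $\theta_t=p_t$. The bound $T\ge1/k$ then proves the claim. So assume $F>1/(s_tk)$; in particular, $F$ dominates every negligible term.

For $\|z\|\le1$, let $\ell_z(x)=\langle z,e(x)\rangle/\sqrt n$. Let $\operatorname{med}(z)$ and $\operatorname{med}'(z)$ be the midpoints of its median intervals under $\lambda_{\rho_t}$ and $\lambda_{\rho'}$. Define
$$\tau=\max\Big\{\frac1k,\ \max_{\|z\|\le1}\big(\operatorname{med}(z)-\operatorname{med}'(z)\big)^2\Big\},\qquad y_0=2^{17}L\tau .$$

Let $X^*\sim\lambda_{\rho_t}$ be an independent auxiliary point, and put $\xi=\xi_u(X,X^*)$. Then $\|\mathbb E\xi\xi^\top\|=2F$. For $y\in\{y_0,2y_0,4y_0,\dots\}$, let $A_y$ be the active set of Lemma 2 with $j=L$. We regard active sets as sets of pairs of points.

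Whenever $y_0\le y\le2$, the block length $m=\lceil512L/y\rceil$ satisfies
$$1/m\ge y/(1024L)\ge128\tau\ge128/k.\tag{5}$$

**Case A: $yP(A_y)\ge F/L$ for some $y$.** Let $m_t=m$ be the block length for this $y$. Construct $v$ by Lemma 3 from the next $Lm$ steps, and put $z_o=\sqrt{u_o}\,v_o$.

With probability at least $P(A_y)/(5L)$, we have $|\ell_z(X)-\ell_z(X^*)|\ge1/\sqrt m$. By symmetry between $X$ and $X^*$,
$$P\big(|\ell_z(X)-\operatorname{med}(z)|\ge0.5/\sqrt m\big)\ge P(A_y)/(10L).$$

Estimate $\ell_z(X)$ by Lemma 1 from the following $Lm$ steps. Let $E_t$ be the event that the estimate is at least $0.4/\sqrt m$ away from $\operatorname{med}(z)$. Then $P(E_t)\ge P(A_y)/(20L)$. By (5) and the case assumption,
$$\theta_t:=p_t/P(E_t)\le1/(250m).$$

Suppose the estimate lies above the median; the other side is symmetric. Let $E_t'$ add the requirement $\ell_z(Y)\le\operatorname{med}'(z)$. This has conditional probability at least $1/2$, because $Y$ is independent of $X$, $z$ and the estimate.

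On $E_t'$, w.o.p. $\ell_z(X)\ge\operatorname{med}(z)+0.3/\sqrt m$. This has two consequences.

- The two medians differ by at most $\sqrt\tau\le0.1/\sqrt m$. So $\ell_z(X)-\ell_z(Y)\ge0.2/\sqrt m$. The vector $z$ is known within $2K$ steps of the start of the window. Proposition 3 and (5) give $T\ge0.01/m$.
- At each level $s<s_t$, w.o.p. some genuine companion $\tilde Y$ in $V_1$ has $\ell_z(\tilde Y)\le\operatorname{med}(z)$. Since $\hat u\ge u^s/5\ge u/5$, we can write $\ell_z(X)-\ell_z(\tilde Y)=\langle v',\xi_{\hat u}(X,\tilde Y)\rangle$ with $\|v'\|^2\le5$. Proposition 3 and (5) give $V_1\ge0.09/(20m)$.

Both bounds exceed $\theta_t$, which proves the claim in this case.

**Case B: $yP(A_y)<F/L$ for every $y$.** Let $G_0$ be the complement of all the $A_y$. Classify the other pairs by their largest active $y$. By (1), applied at $2y$, the class of $y$ has second-moment matrix of norm at most $4yP(A_y)$, up to a negligible term. There are at most $L/8$ classes, so
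$$\|Q_{G_0}\|\ge F .$$
Together with (1), this also gives $F\le3y_0\lesssim L\tau$.

Take $E_t$ certain, $m_t=1$ and $\theta_t=p_t$. If $\tau=1/k$, take $E'_t$ certain as well. Otherwise, choose $z$ with $\operatorname{med}(z)-\operatorname{med}'(z)=\sqrt\tau$, and let
$$E'_t=\{\ell_z(X)\ge\operatorname{med}(z),\ \ell_z(Y)\le\operatorname{med}'(z)\}.$$
This event has probability at least $1/4$. On $E_t'$, we have $T\ge\tau/4$ w.o.p., by Proposition 3. So $U_t\le p_t$ passes the entry test $U_t\le T$, and it passes every level $s<\tau/F$ through the term $T/s$.

It remains to show that $V_2+V_3\gtrsim F/L^2$ w.o.p. at each level $s$ with $\tau/F\le s<s_t$. Fix such a level and its weights $\hat u\ge u/5$. Let $A'$ be the active set for $\xi_{\hat u}$, with $j=L$ and threshold $y_0$.

*Suppose $P(A')\ge F/(8y_0)$.* In a fresh probe, $x$ and the first companion are genuine and form a pair in $A'$ with probability $P(A')/4$. By Lemma 3, (5) and Proposition 3, the probe returns at least $\tau$ with probability $\gtrsim F/(L^2\tau)$. There are $h\ge L^5\tau/F$ independent probes. Chernoff's bound gives $V_2\gtrsim F/L^2$ w.o.p.

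*Suppose $P(A')<F/(8y_0)$.* Let $G=G_0\setminus A'$. With weights $u$, inequality (1) applied to $G_0\cap A'$ gives $\|Q_G\|\ge F/2$. From now on, use the weights $\hat u$. Then $f:=\|Q_G\|\ge F/10$, and (1) applies to subsets of $G$ because $G$ avoids $A'$.

The function $\xi^\top Q_G\xi$ has integral $f^2$ over $G$. Remove the part of $G$ on which it exceeds $8y_0f$. This part has mass at most $f/(8y_0)$. By (1), the remainder $G'$ satisfies $\|Q_{G'}\|\ge f/2$. Consider the kernel
$$\psi=\kappa^2\,\mathbf 1\{|\kappa|\le2y_0,\ \xi,\xi'\in G',\ \text{all four draws are genuine}\}\le\kappa^2 .$$
Its mean lies in $[f^2/100,f^2]$. It is bounded by $4y_0^2$, and its conditional mean given either argument is at most $8y_0f$. Its $h\times h$ average therefore has variance at most
$$16y_0f^3/h+4y_0^2f^2/h^2\lesssim f^4/L .$$
By Chebyshev's inequality, each copy in the definition of $V_3$ is $\gtrsim f$ with probability at least $1/2$. So $V_3\gtrsim F$ w.o.p. This completes the proof of the claim.

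**From the claim to the proposition.** Let
$$W=\sum_{t<\sigma}\mathbf 1\{E_t',\ U_t\le\theta_t\},\qquad \bar p=\mathbb E\sum_{t<\sigma}p_t=c_1\Gamma/L^3 .$$
Then $\mathbb EW\ge\bar p/4$. Since $F_\rho(s)\le\operatorname{tr}(\Sigma)/n\le1$, we have $R_t\le2$, and hence $\sum_{t<\sigma}p_t\le3$.

The term of $\mathbb EW^2$ indexed by $t<t'$ is at most
$$\mathbb E\big[\theta_t\mathbf 1_{E_t}\cdot\theta_{t'}\mathbf 1_{E_{t'}};\ t'<\sigma\big].$$
Split it according to the value of $m_t$.

- If $t'-t\ge2Lm_t$, the first factor is $\mathcal F_{t'}$-measurable, so the second may be replaced by $p_{t'}$. These contributions sum to at most $3\bar p$.
- Otherwise, the first factor is at most $1/m_t\le2L/(t'-t)$. These contributions sum to at most $2L(1+\log N)\bar p$.

Hence $\mathbb EW^2\lesssim L^2\bar p$, and
$$P(W\ge1)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\gtrsim\frac\Gamma{L^5}.\qquad∎$$

### A.7 Proof of Theorem 1

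*Soundness.* Suppose $d_{TV}(\pi,\mu)\ge\varepsilon$. By Propositions 1 and 5, each repetition reaches level $s_t$ at some $t<\sigma$ with probability $\gtrsim L/M$. W.o.p. some repetition does so, unless the tester has already rejected. If $s_t<\bar s$, Compare rejects w.o.p. by Proposition 2. If $s_t=\bar s$, the query cap forces rejection.

*Completeness.* Suppose $\pi=\mu$. W.o.p. no call to Compare rejects and all weights satisfy Proposition 2(a). We count only queries made before any weights violate (a).

Since $0\le\Phi_s\le qL$, telescoping gives
$$\sum_{t<N}\mathbb E\Psi_s(\rho_t)\le(LK+k)qL\lesssim L^3\sqrt d,$$
$$K\sum_{\text{window starts }t_0}\mathbb E\Psi_1(\rho_{t_0})\le K(L+1)qL\lesssim L^3\sqrt d .$$
Also $N/k\le L\sqrt d$ and $\mathbf 1\le2u^1$.

Time $t$ reaches level $1$ with probability at most $\mathbb ET$. It reaches level $2s$ with probability at most $\mathbb E[T/s+V_1+V_2+V_3]$. Jensen's inequality gives $\mathbb E[V_3\mid\rho_t]\lesssim LF_{\rho_t}(s)$. By Proposition 4, the expected number of times that reach level $s$ is therefore $\lesssim L^5\sqrt d/s$.

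Level $s$ costs $O(L^7s)$ queries, there are at most $L$ levels, and the window probes cost $O(L^2\sqrt d)$ in total. One repetition thus uses $O(L^{13}\sqrt d)$ queries in expectation. By Markov's inequality, the cap is exceeded with probability $O(1/L)$.

The query bound is the cap $S$. The computations are averages and inner products of the samples, so the running time is polynomial.

For $\beta$-bounded $\mu$, use $\log(d/(\beta\varepsilon))$ in the definition of $L$, take $M=\lceil L^6/(\beta\varepsilon^2)\rceil$, and apply the second part of Proposition 1. ∎

### A.8 Proof of Theorem 2

For a product distribution of full support, a subcube query can be simulated from one ordinary sample by overwriting the fixed coordinates. Testing uniformity of a product distribution on $[q]^n$ requires $\Omega(\sqrt{nq}/\varepsilon^2)$ samples (Canonne et al., 2017; Bhattacharyya et al., 2021). This gives the second term.

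Let $d'=n(q-1)$. We may assume $\varepsilon\ge d'^{-1/4}$, since otherwise the second term dominates. Put $\zeta=C\varepsilon$ and $m=\lceil c\,d'^{3/4}/\varepsilon\rceil$. Choose $C$ large, then $c$ small, then $\varepsilon_0$ small, so that $\zeta\le1/2$ and $q-1\le m\le d'$.

*Construction.* Independently for each symbol $(i,c')$ with $c'<q$, assign two rates.

- With probability $1/2$, set $r^\pi=r^\mu=1/m$.
- Otherwise, choose a uniform sign $\omega$ and set $r^\pi=(1+\omega\zeta)/d'$. Under the null, $r^\mu=r^\pi$. Under the alternative, $r^\mu=(1-\omega\zeta)/d'$.

To sample coordinate $i$, draw independent Poisson counts with its rates. If they sum to one, output the value whose count is one. Otherwise, output $q$.

*Distance.* Under the alternative, let $A$ be the set of symbols with $\omega=+1$. With probability at least $0.99$, $|A|\ge d'/8$.

The rates of a coordinate sum to at most $1$, and the two sums differ by at most $2\zeta/n\le\zeta$. So each symbol of $A$ has $\mu$-probability in $[1/(2ed'),1/d']$, and its $\pi$-probability is at least $e^\zeta$ times larger.

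The event that a sample contains no symbol of $A$ then has $\mu$-probability at least $e^{-2}$. Its $\pi$-probability is at most $e^{-\zeta/(16e)}$ times its $\mu$-probability. Hence $d_{TV}(\pi,\mu)\ge\varepsilon$.

*Indistinguishability.* For $m$ samples from each distribution, the total Poisson counts of the symbols are sufficient statistics. They are independent across symbols. Let $P_\pm=\mathrm{Poi}((1\pm\zeta)m/d')$.

For one symbol, the laws of the pair of counts under the two hypotheses differ by $\frac14(P_+-P_-)^{\otimes2}$, and both dominate $\frac12\mathrm{Poi}(1)^{\otimes2}$. The mean value theorem gives
$$|P_+(j)-P_-(j)|\le\frac{2\zeta m}{d'}\cdot\frac{(j+1)2^j}{j!}.$$
The $\chi^2$ divergence per symbol is therefore $\lesssim(\zeta m/d')^4$. The total Kullback–Leibler divergence is $\lesssim\zeta^4m^4/d'^3\lesssim(cC)^4$. For small $c$, Pinsker's inequality rules out a tester with $m$ queries. ∎
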